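# Learning to Satisfy Arbitrarily Many Safety Constraints from Multi-task Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Demonstrations of different tasks carry information about the safety constraints that the tasks share. Existing guarantees either place the safe set in a small known class or stay inside the convex hull of the demonstrations, which can require exponentially many tasks. We allow *any number* of unknown expected-cost constraints that are linear in known features, with features and weights of norm at most one.

Suppose that tasks have $d$ independent attributes, each with boundedly many values, and that rewards are additive in them. Then $d^{O(\log(1/\delta)/\epsilon)}$ tasks, with one trajectory each, suffice to keep the worst violation on a new task below $\delta$ in root mean square while losing $O(\epsilon+\delta)$ average reward. The experts must be safe but need not be optimal. For uniform binary attributes and small fixed $\delta\le\epsilon$, every learner needs an exponent of this order.

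We then characterize, up to absolute constants, the best possible trade-off between reward, safety and sample size for *every* known finite task distribution, in the worst case over features. A signed linear combination of the demonstrations always attains it.

## 1 Introduction

A courier follows a great many rules while making a delivery. Some concern speed, some concern how parcels are stacked, and many matter only for unusual orders. Suppose a robot watches couriers fill some orders and is then handed a new one. It cannot list the rules or even bound their number. How many orders must it watch before it can respect all of them at once?

Kim et al. (2023) argue that varied tasks are what make *inverse constraint learning* (ICL) workable. Their guarantee assumes a small class containing the true constraint, and it controls a signed average of that constraint's cost over tasks. Lindner et al. (2024) allow any number of constraints by only mixing demonstrated behaviors. This can take exponentially many demonstrations to earn a good reward, yet no larger set of behaviors is certain to be safe. Together, these results suggest that efficient generalization requires a simple model of the safe set.

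We show that the task distribution can take the place of such a model. Expected-cost constraints are preserved by mixing policies, so the average of the experts' behavior over tasks *similar* to the new one is safe. In high dimensions we will have seen none of those similar tasks. Our first insight is that ***this safe average is a smooth function of the task, however irregular the experts are, so it can be estimated from dissimilar tasks if we allow negative weights.***

One might hope that a more elaborate learner would do much better. Our second insight is that ***any learner that handles arbitrarily many constraints must implicitly compute such an average.*** This turns the question of what makes tasks "diverse enough" into a convex program.

We make three contributions.

**1. We give a polynomial sample bound with no dependence on the number of constraints.** For independent task attributes and additive rewards, the bound is polynomial in the number of attributes at any fixed accuracy. It is independent of the feature dimension and uses one trajectory per task.

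**2. We show that the exponent is optimal.** On uniform binary attributes, the lower bound holds even for optimal, deterministic experts. The ratio of the two exponents tends to one as the allowed violation tends to zero. For arbitrary bounded costs in tabular MDPs, we prove a quasi-polynomial upper bound and a superpolynomial lower bound.

**3. We solve the minimax problem for every known finite task distribution.** Suppose some learner guarantees reward gap $\epsilon$ and violation $\delta$ for all feature maps. With the same data, our algorithm guarantees $\sqrt3(\epsilon+2\delta)$ and $\sqrt3\delta$.

## 2 Related Work

**Inverse Constraint Learning.** Most methods search for a constraint in a specified family (Chou et al., 2018; Scobee and Sastry, 2020; Kim et al., 2023). The closest work to ours is that of Lindner et al. (2024), whose model of linear constraints we adopt. Given exact feature expectations, their convex hull is safe on every task, but their sample bound grows with the number of vertices of the safe set. We accept a small violation and avoid this dependence. Appendix B gives explicit separations.

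**Generalizing Safety Across Tasks.** Slutzky et al. (2026) show that, in linear-quadratic control, safety requirements can increase the Lipschitz constant of the map from tasks to optimal controllers. Our upper bounds need no regularity of the expert's map, because we never try to reproduce it.

**Inverse Optimization.** Jabbari et al. (2016) predict solutions of linear programs with unknown constraints, with bounds that depend on the number of edges of the polytope. Bhattacharyya et al. (2023) learn polytopes with few vertices from an optimization oracle. Fatemi et al. (2026) give tight rates for an unknown objective and known feasible sets.

**Low-Degree Learning and Linear Estimation.** Our estimator adapts the low-degree algorithm of Linial et al. (1993) and the noise operator (O'Donnell, 2014). Chandrasekaran et al. (2024) use smoothing to make classification tractable. Klivans et al. (2008) show that *classifying* points against an arbitrary convex set takes $2^{\Omega(\sqrt d)}$ Gaussian examples. The polynomial barrier behind our lower bound is familiar from kernel methods (Ghorbani et al., 2021). Near-optimality of linear estimators is a classical theme (Donoho et al., 1990), and Chen et al. (2020) also optimize sample weights against worst-case data. In our problem there is no fixed quantity to estimate, since any safe and rewarding policy is acceptable.

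## 3 Formalizing Safety under Arbitrarily Many Constraints

We consider an MDP with horizon $T$ and features $\phi:\mathcal S\times\mathcal A\to\mathbb R^D$ with $\|\phi\|\le1$. Norms are Euclidean unless marked. For a trajectory $\xi$ and a policy $\pi$, write
$$x(\xi)=\frac1T\sum_{t=1}^T\phi(s_t,a_t),\qquad x(\pi)=\mathbb E_{\xi\sim\pi}\,x(\xi).$$
We allow mixtures of policies, so $\mathcal X=\{x(\pi)\}$ is convex. We assume that it is compact.

Tasks $\tau$ come from a distribution $P$ with full support on a finite set $\Theta$. Task $\tau$ has reward $\langle\theta_\tau,\phi\rangle$, where $\|\theta_\tau\|\le1$ and $\theta_\tau$ is supported on the first $p\le D$ coordinates.

The unknown constraints form an arbitrary set $\mathcal C$ of pairs $(w,b)$ with $\|w\|\le1$. Each requires $\langle w,x(\pi)\rangle\le b$. The worst violation of a point $z$ is
$$\mathrm{viol}(z)=\sup_{(w,b)\in\mathcal C}\,[\langle w,z\rangle-b]^+ ,$$
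which is convex and 1-Lipschitz. Task $\tau$ has an expert $\pi_E^\tau$ with features $x_\tau=x(\pi_E^\tau)$. Our only assumption on the experts is that $\mathrm{viol}(x_\tau)=0$.

The learner knows the MDP, $\phi$, $P$ and the rewards. It sees $K$ independent pairs $(\tau_i,\xi_i)$ with $\tau_i\sim P$ and $\xi_i\sim\pi_E^{\tau_i}$. Given a fresh $\tau\sim P$, it outputs a policy with features $y$. We measure
$$\mathrm{Viol}=\big(\mathbb E\,\mathrm{viol}(y)^2\big)^{1/2},\qquad R=\mathbb E\langle\theta_\tau,y\rangle,\qquad R_E=\mathbb E\langle\theta_\tau,x_\tau\rangle,\qquad \mathrm{Gap}=R_E-R.$$
Expectations are over the data, the new task and the learner's randomness. Proofs are in Appendix A.

### 3.1 Prior Work: Safety on Average and Safety by Replay

In this notation, Kim et al. (2023) control $\mathbb E\langle w,y-x_\tau\rangle$ for the true constraint $w$. Slack on one task can then cancel a violation on another. In $\mathrm{Viol}$, the worst constraint is chosen separately for each task and nothing cancels.

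Lindner et al. (2024) restrict $y$ to $\mathrm{conv}\{x_{\tau_1},\dots,x_{\tau_K}\}$. We aim for a point in the much larger set $\mathrm{conv}\{x_\sigma:\sigma\in\Theta\}$, which is also safe.

### 3.2 Signed Mixtures of Demonstrations

Let $U$ be a stochastic matrix on $\Theta$, and let $L:\Theta\times\Theta\to\mathbb R$ be a weight function of either sign. For a vector-valued function $f$ on $\Theta$, define
$$Uf(\tau)=\sum_\sigma U(\tau,\sigma)f(\sigma),\qquad Lf(\tau)=\mathbb E_{\sigma\sim P}[L(\tau,\sigma)f(\sigma)].$$
Write $\|f\|_P^2=\mathbb E\|f(\tau)\|^2$ and $\|L\|^2=\mathbb E\,L(\tau,\sigma)^2$, with $\tau,\sigma\sim P$ independent.

Viewing the experts as a function $x:\tau\mapsto x_\tau$, the point $Ux(\tau)$ is a mixture of experts and is therefore safe. Algorithm 1 uses $L$ to estimate it.

> **Algorithm 1: `SMD` (Signed Mixture of Demonstrations)**
>
> **Input:** Weights $L$, demonstrations $(\tau_i,\xi_i)_{i\le K}$, new task $\tau$
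>
> 1. $\hat y\gets\frac1K\sum_{i=1}^K L(\tau,\tau_i)\,x(\xi_i)$
> 2. $y\gets$ the point of $\mathcal X$ nearest to $\hat y$
>
> **Return** a policy with features $y$.

**Lemma 3.1.** *For every $U$ and $L$, the output of `SMD` satisfies*
$$\mathrm{Viol}^2\le\mathbb E\|y-Ux(\tau)\|^2\le \mathrm{Err}_K(U,L)^2:=\sup_{f}\|(U-L)f\|_P^2+\frac{\|L\|^2}{K},$$
*where $f$ ranges over maps from $\Theta$ to the unit ball of a Hilbert space.*

The right-hand side involves neither the MDP, the constraints nor the experts.

### 3.3 A Sufficient Condition: Independent Task Attributes

**Assumption 3.2.** A task is a tuple $\tau=(\tau^1,\dots,\tau^d)$ of independent attributes. Attribute $j$ has law $P_j$ and takes at most $q$ values. Rewards are additive: $\theta_\tau=\sum_j\theta_{j,\tau^j}$.

For instance, attribute $j$ could be the value of completing subgoal $j$. The constraints and the experts may couple the subgoals arbitrarily.

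Let $R_0=\langle\mathbb E\theta_\tau,\mathbb Ex_\tau\rangle$ be the reward for copying the expert of an unrelated task. For $\epsilon,\delta\in(0,1)$, call a learner *$(\epsilon,\delta)$-successful* if, for all constraints and safe experts,
$$\mathrm{Viol}\le\delta\quad\text{and}\quad R\ge(1-\epsilon)R_E+\epsilon R_0-\delta .$$
This implies $\mathrm{Gap}\le2\epsilon+\delta$. If rewards are nonnegative or have mean zero, it also implies $R\ge(1-\epsilon)R_E-\delta$.

We let $U$ resample each attribute independently with probability $\epsilon$, and take
$$L(\tau,\sigma)=\sum_{S\subseteq[d],\,|S|\le k}(1-\epsilon)^{|S|}\prod_{j\in S}\left(\frac{\mathbf 1\{\tau^j=\sigma^j\}}{P_j(\tau^j)}-1\right).\tag{1}$$

**Theorem 3.3.** *Under Assumption 3.2, `SMD` with weights (1) is $(\epsilon,\delta)$-successful if*
$$k=\left\lfloor\frac{\log(2/\delta)}{\log\frac1{1-\epsilon}}\right\rfloor\qquad\text{and}\qquad K\ge\frac{2(dq)^k}{\delta^2}.$$

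In words, at any fixed accuracy, polynomially many tasks control all constraints simultaneously. Since $k\le\log(2/\delta)/\epsilon$, the exponent depends only logarithmically on the safety tolerance. The next theorem shows that this exponent is intrinsic.

**Theorem 3.4.** *Let $\tau$ be uniform on $\{\pm1\}^d$ and $\theta_\tau=\tau/\sqrt d$. Suppose that $\epsilon+4\delta<1$, that $k\ge2$ is even with $(1-\epsilon-4\delta)^k>7\delta$, and that $d\ge k^2/\delta^2$. There is a one-step MDP with $D=d+\lceil32d/\delta^2\rceil$ on which every $(\epsilon,\delta)$-successful learner needs*
$$K>\frac{\delta^2d^k}{2\,k!}.$$
*This holds even if the experts are promised to be deterministic and optimal among safe policies.*

For fixed $\delta\le\epsilon\le1/100$ and growing $d$, the minimax number of tasks for this distribution is therefore
$$d^{\,\Theta(\log(1/\delta)/\epsilon)}.$$
For fixed $\epsilon$, both exponents are $(1+o(1))\log\delta/\log(1-\epsilon)$ as $\delta\to0$.

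In a tabular MDP we can dispense with the choice of features and allow every bounded cost function.

**Theorem 3.5.** *Consider MDPs with $N$ state-action pairs and one-hot features. Replace the norm bounds on $\theta_\tau$ and $w$ by $\theta_\tau,w\in[-1,1]^N$, and suppose Assumption 3.2 holds.*

*(a) `SMD` is $(\epsilon,\delta)$-successful with $K\ge2N(dq)^k/\delta^2$ tasks, for some $k\le\log(2\sqrt N/\delta)/\epsilon$.*

*(b) Fix $\delta\le\epsilon\le1/100$. For all large $d$, there is an MDP with $N=d^3+2d$ and $d$ uniform binary attributes on which every $(\epsilon,\delta)$-successful learner needs $K\ge N^{c\log\log N/\epsilon}$. Here $c>0$ is an absolute constant.*

### 3.4 A Necessary and Sufficient Condition for Generalization

We now drop Assumption 3.2. The most reward that averaging with $U$ can lose is
$$\mathrm{Drift}(U)=\max_{a}\,\mathbb E\langle\theta_\tau,a(\tau)-Ua(\tau)\rangle=\sum_\sigma\Big\|P(\sigma)\theta_\sigma-\sum_\tau P(\tau)U(\tau,\sigma)\theta_\tau\Big\|,$$
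where $a$ ranges over maps from $\Theta$ to the unit ball of $\mathbb R^p$. For $\epsilon\ge0$, define the *mixing profile* of the task distribution:
$$\delta_K(\epsilon)=\min_{U,L}\ \{\mathrm{Err}_K(U,L):\ \mathrm{Drift}(U)\le\epsilon\}.$$
This is a convex program that depends only on $P$, the reward vectors, $K$ and $\epsilon$.

**Theorem 3.6.** *Fix any finite task distribution, any $K\ge1$ and any $\epsilon,\delta\ge0$.*

*(a) With the minimizing $L$, `SMD` has $\mathrm{Gap}\le\epsilon+\delta_K(\epsilon)$ and $\mathrm{Viol}\le\delta_K(\epsilon)$ for all MDPs, features, constraints and safe experts.*

*(b) Suppose that for every MDP and feature map, of any dimension, some learner guarantees $\mathrm{Gap}\le\epsilon$ and $\mathrm{Viol}\le\delta$ for all constraints and safe experts. Then*
$$\delta_K\big(\sqrt3(\epsilon+\delta)\big)\le\sqrt3\,\delta .$$
*Consequently, `SMD` guarantees $\mathrm{Gap}\le\sqrt3(\epsilon+2\delta)$ and $\mathrm{Viol}\le\sqrt3\delta$ with the same $K$.*

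Informally, safety generalizes exactly when tasks can be randomly perturbed in a way that nearly preserves the reward and erases all but a few directions of variation. This can make a *smaller* set of tasks much harder.

**Corollary 3.7.** *There is a subset of $\{\pm1\}^d$ such that, for $P$ uniform on it and $\theta_\tau=\tau/\sqrt d$, guaranteeing $\mathrm{Gap}\le0.1$ and $\mathrm{Viol}\le0.1$ for all feature maps requires $K\ge e^{d/8}$.*

On the full cube, Theorem 3.3 gives the same guarantee with polynomially many tasks.

### 3.5 Recovering Shared Constraints

`SMD` returns policies, whereas ICL traditionally returns constraints to plan under. We can convert one into the other without more data.

**Proposition 3.8.** *For any $\gamma\in(0,1)$, the outputs of `SMD` determine a polytope $\hat C\subseteq\mathcal X$, independent of the new task, with the following property. Maximizing $\langle\theta_\tau,z\rangle$ over $\hat C$, with ties broken lexicographically, multiplies $\mathrm{Viol}$ by at most $\gamma^{-1/2}$ and increases $\mathrm{Gap}$ by at most $2\gamma$.*

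The construction enumerates $\Theta$, so this is a statistical statement only.

## 4 Practical Algorithm

**Computation.** Each weight (1) is a sum of elementary symmetric polynomials in $d$ numbers and takes $O(dk)$ operations. The projection can be computed by Frank–Wolfe, much as in Abbeel and Ng (2004). Step $t$ solves one *unconstrained* RL problem with reward $\langle\hat y-y_t,\phi\rangle$ and evaluates the features of the solution.

With exact solutions, the objective $\|y_t-\hat y\|^2$ is within $16/(t+2)$ of its minimum (Jaggi, 2013, Theorem 1, with curvature at most $8$). Hence $\|y_t-y\|^2\le16/(t+2)$. So $\lceil16/\delta^2\rceil$ RL calls add at most $\delta$ to $\mathrm{Viol}$ and $\mathrm{Gap}$.

**Unknown Marginals.** Under Assumption 3.2, we may use the empirical marginals of $m$ additional tasks, which need no demonstrations. Each marginal has expected squared Hellinger error at most $q/m$. By subadditivity, the true and estimated laws of $K+1$ tasks have expected total variation distance at most $\sqrt{(K+1)dq/m}$. The quantities $\mathrm{Viol}^2$, $R$, $R_E$ and $R_0$ are expectations of bounded variables. Thus $m\ge(K+1)dq/\delta^4$ preserves Theorem 3.3 with $O(\delta)$ in place of $\delta$.

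**Exact Safety.** Suppose a known fallback policy satisfies every constraint with slack $\kappa$. Mixing it in with weight $\gamma$ costs at most $2\gamma$ reward, and satisfies all constraints exactly whenever $\mathrm{viol}(y)\le\gamma\kappa$. By Markov's inequality, this fails with probability at most $(\mathrm{Viol}/(\gamma\kappa))^2$.

## 5 Discussion

Task diversity can substitute for a bound on the complexity of the safe set. The mixing profile measures how far this substitution goes, and signed mixtures of demonstrations attain it up to constants. For uniform binary attributes, we determined the resulting polynomial exponent.

**Limitations.** Our guarantees concern expected costs on tasks drawn from the training distribution, and they compare rewards on average. Outside product distributions, we need to know $P$, and the program defining $L$ can be very large. The converse in Theorem 3.6 uses high-dimensional features, so a particular MDP may be easier. The exponent in Theorem 3.3 is large at high accuracy, and we report no experiments. In the tabular case, we have not closed the gap between $\log\log N$ and $\log N$ in the exponent.

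## A Proofs

### A.1 Proof of Lemma 3.1

By convexity, $Ux(\tau)\in\mathcal X$ and $\mathrm{viol}(Ux(\tau))=0$. Since $\mathrm{viol}$ is 1-Lipschitz and projection onto $\mathcal X$ is nonexpansive,
$$\mathrm{viol}(y)\le\|y-Ux(\tau)\|\le\|\hat y-Ux(\tau)\|.$$
Given $\tau$, the vectors $L(\tau,\tau_i)x(\xi_i)$ are i.i.d. They have mean $Lx(\tau)$ and second moment at most $\mathbb E_\sigma L(\tau,\sigma)^2$. The bias-variance decomposition gives
$$\mathbb E\|\hat y-Ux(\tau)\|^2\le\|(U-L)x\|_P^2+\|L\|^2/K.$$
Finally, $\|x_\tau\|\le1$ for all $\tau$. ∎

### A.2 Proof of Theorem 3.3

For each $j$, choose an orthonormal basis $\chi_{j,0}=1,\chi_{j,1},\dots$ of $L^2(P_j)$. The products $\chi_\alpha(\tau)=\prod_j\chi_{j,\alpha_j}(\tau^j)$ form an orthonormal basis of $L^2(P)$. Let $|\alpha|$ count the nonzero entries of $\alpha$. Resampling attribute $j$ averages any nonconstant factor in that attribute to zero, so
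$$U\chi_\alpha=(1-\epsilon)^{|\alpha|}\chi_\alpha .$$

Completeness of each basis gives $\sum_{l\ge1}\chi_{j,l}(u)\chi_{j,l}(u')=\mathbf 1\{u=u'\}/P_j(u)-1$. Therefore (1) equals
$$L(\tau,\sigma)=\sum_{|\alpha|\le k}(1-\epsilon)^{|\alpha|}\chi_\alpha(\tau)\chi_\alpha(\sigma).$$
Parseval's identity, applied to each coordinate of $f$, yields $\|(U-L)f\|_P\le(1-\epsilon)^{k+1}\le\delta/2$. Also,
$$\|L\|^2\le\#\{\alpha:|\alpha|\le k\}\le(1+d(q-1))^k\le(dq)^k .$$
Thus $\mathrm{Err}_K(U,L)^2\le\delta^2/4+\delta^2/2\le\delta^2$, and Lemma 3.1 gives $\mathrm{Viol}\le\delta$.

For the reward, $U$ is self-adjoint on $L^2(P)$, and additivity gives $U\theta=(1-\epsilon)\theta+\epsilon\,\mathbb E\theta$. Hence
$$\mathbb E\langle\theta_\tau,Ux(\tau)\rangle=\mathbb E\langle U\theta(\tau),x_\tau\rangle=(1-\epsilon)R_E+\epsilon R_0 .$$
By Lemma 3.1, replacing $Ux(\tau)$ with $y$ changes the left side by at most $\delta$. ∎

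### A.3 Proof of Theorem 3.4

We use two conventions in all our lower bounds. First, $\mathcal C$ consists of every admissible constraint that all the experts satisfy. By convex duality, $v:=\mathrm{viol}(y)$ is then the distance from $y$ to $\mathrm{conv}\{x_\sigma\}$. The distance is $\ell_1$ in the tabular case and Euclidean otherwise. Second, $\mu$ is a measurably chosen distribution on $\Theta$ such that $\mu x$ attains this distance, where $\mu f:=\sum_\sigma\mu(\sigma)f(\sigma)$.

Let $\psi(\tau)=\theta_\tau^{\otimes k}$, so that $\langle\psi(\tau),\psi(\sigma)\rangle=\langle\theta_\tau,\theta_\sigma\rangle^k$.

**Lemma A.1.** *For every orthogonal projection $\Pi$ of rank at most $K$,*
$$\mathbb E_\tau\|\Pi\psi(\tau)\|^2\le\frac{k^2}{2d}+\frac{K\,k!}{d^k}.$$

*Proof.* The matrix $\Sigma=\mathbb E\,\psi\psi^\top$ is indexed by $k$-tuples from $[d]$. It has no nonzero entries between tuples with distinct indices and tuples with a repeated index. The block of distinct tuples is a direct sum of $k!\times k!$ matrices with all entries $d^{-k}$, so it has operator norm $k!/d^k$. The trace of the other block is the probability that a random tuple has a repeat, which is at most $k^2/(2d)$. Adding the two contributions to $\mathrm{tr}(\Pi\Sigma)$ proves the claim. ∎

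**The Instance.** There is one state. The actions are the points of the unit ball of $\mathbb R^D$, and each action is its own feature vector. Let $m=\lceil32d/\delta^2\rceil$. Let $\Gamma$ be an $m\times d^k$ matrix of independent $\mathcal N(0,1/m)$ entries, and put $f(\tau)=\Gamma\psi(\tau)$.

For any fixed $u$, the chi-squared tail bound gives
$$\Pr\big(\big|\|\Gamma u\|^2-\|u\|^2\big|>\delta\|u\|^2\big)\le2e^{-m\delta^2/8}.$$
Apply this to all vectors $\psi(\tau)\pm\psi(\sigma)$ and use polarization. The event
$$\mathcal G=\big\{\,|\langle f(\tau),f(\sigma)\rangle-\langle\theta_\tau,\theta_\sigma\rangle^k|\le\delta\ \text{ for all }\tau,\sigma\,\big\}$$
then has probability at least $1-4^{d+1}e^{-4d}\ge0.99$, since $d\ge4$.

On $\mathcal G$, the expert plays the action $x_\tau=\frac12(\theta_\tau,f(\tau))$, which lies in the unit ball. It is optimal for task $\tau$ in $\mathrm{conv}\{x_\sigma\}$. We have $R_E=1/2$ and $R_0=0$. Write the learner's output as $y=(y',y'')\in\mathbb R^d\times\mathbb R^m$.

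**Success Forces Correlation with $f(\tau)$.** The learner's guarantee holds for each $\Gamma\in\mathcal G$, and hence conditionally on $\mathcal G$. Let $t=\langle\theta_\tau,\mu\theta\rangle$. Since $t\ge2\langle\theta_\tau,y'\rangle-2v$,
$$\mathbb E[t\mid\mathcal G]\ge1-\epsilon-4\delta .$$
On $\mathcal G$ we have $\|f(\tau)\|\le3/2$. As $k$ is even, Jensen's inequality over $\mu$ gives
$$2\langle f(\tau),y''\rangle\ge\langle f(\tau),\mu f\rangle-3v\ge t^k-\delta-3v .$$
A second application of Jensen's inequality yields
$$2\,\mathbb E[\langle f(\tau),y''\rangle\mid\mathcal G]\ge(1-\epsilon-4\delta)^k-4\delta>3\delta.\tag{2}$$

**Few Tasks Rule Out This Correlation.** We now work without conditioning on $\mathcal G$, and set $y=0$ if a demonstration lies outside the unit ball. Let $\Pi$ project onto the span of $\psi(\tau_1),\dots,\psi(\tau_K)$.

Given the tasks, $y$ depends on $\Gamma$ only through $\Gamma\Pi$, which is independent of $\Gamma(I-\Pi)$. So $\langle\Gamma(I-\Pi)\psi(\tau),y''\rangle$ is conditionally a centered Gaussian of variance at most $1/m$. Also $\mathbb E\|\Gamma\Pi\psi(\tau)\|^2=\mathbb E\|\Pi\psi(\tau)\|^2$.

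If $K\le\delta^2d^k/(2\,k!)$, Lemma A.1 gives
$$\mathbb E|\langle f(\tau),y''\rangle|\le\big(\mathbb E\|\Pi\psi(\tau)\|^2\big)^{1/2}+m^{-1/2}\le1.2\,\delta .$$
The left side of (2) is then at most $2.4\,\delta/0.99<3\delta$, a contradiction. ∎

### A.4 Proof of Theorem 3.5

For (a), divide rewards, costs and thresholds by $\sqrt N$ and apply Theorem 3.3 with tolerance $\delta/\sqrt N$. We now prove (b). All limits are as $d\to\infty$.

**The Instance.** Let $\Phi$ be the standard normal distribution function, and define $\beta$ by $1-\Phi(\beta)=1/d$. Then $\beta\sim\sqrt{2\log d}$. Let $k$ be the largest even integer with $(1-10\epsilon)^k\beta\ge1$, so $k=\Theta(\log\log d/\epsilon)$. Put $\bar\tau=\tau/\sqrt d$ and $\psi(\tau)=\bar\tau^{\otimes k}$.

There is one state and $T=1$. For $j\in[d]$ and $\zeta=\pm1$, action $(j,\zeta)$ has reward $\zeta\tau^j$. There are also $n=d^3$ actions $s$ with reward zero. These rewards are additive and have mean zero.

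Draw independent standard Gaussian vectors $\Gamma_s$, and set
$$g_s(\tau)=\langle\Gamma_s,\psi(\tau)\rangle,\qquad A_\tau=\{s:g_s(\tau)\ge\beta\}.$$
With probability $1/2$, the expert plays $(j,\tau^j)$ for a uniform $j$. Otherwise it plays a uniform element of $A_\tau$, or a fixed zero-reward action if $A_\tau$ is empty. Thus $\langle\theta_\tau,x_\sigma\rangle=\frac12\langle\bar\tau,\bar\sigma\rangle$.

Define a cost by $c_\tau(s)=\mathrm{sign}\,g_s(\tau)$ and $c_\tau(j,\zeta)=0$. Fix $\tau,\sigma$ and let $u=\langle\bar\tau,\bar\sigma\rangle^k\in[0,1]$. We can write
$$g_s(\tau)=u\,g_s(\sigma)+\sqrt{1-u^2}\,Z_s$$
with independent standard normal $Z_s$. Given all the $g_s(\sigma)$, the signs $c_\tau(s)$ for $s\in A_\sigma$ are therefore independent, with means at least $2\Phi(u\beta)-1$.

A Chernoff bound gives $|A_\sigma|\ge d^2/2$ except with probability $e^{-d^2/8}$. Hoeffding's inequality then shows that
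$$\langle c_\tau,x_\sigma\rangle\ge\tfrac12\big(2\Phi(u\beta)-1-0.01\big)\tag{3}$$
except with probability $e^{-\Omega(d^2)}$. The event $\mathcal G$ that (3) holds for all $4^d$ pairs has probability $1-o(1)$.

**Success Forces Correlation with $c_\tau$.** Condition on $\mathcal G$ and draw $\sigma\sim\mu$. As in A.3,
$$\mathbb E[1-\langle\bar\tau,\bar\sigma\rangle\mid\mathcal G]\le\epsilon+4\delta\le5\epsilon.$$
By Markov's inequality, $\langle\bar\tau,\bar\sigma\rangle\ge1-10\epsilon$ with probability at least $1/2$, and in that case $u\beta\ge1$. Since $2\Phi(1)-1>0.68$,
$$\mathbb E[\langle c_\tau,y\rangle\mid\mathcal G]\ge\tfrac12(0.34-0.01)-\delta\ge0.15 .$$
As $|\langle c_\tau,y\rangle|\le1$, the unconditional expectation is at least $0.15-o(1)$.

**Few Tasks Rule Out This Correlation.** Let $\Pi$ project onto the span of the $\psi(\tau_i)$. Put $h=\|\Pi\psi(\tau)\|$ and $m_s=\langle\Gamma_s,\Pi\psi(\tau)\rangle$.

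Condition on the tasks, all the $\Pi\Gamma_s$, and the coins of the experts and the learner. This fixes $y$. If $h^2\le1/2$, the conditional mean of $c_\tau(s)$ is
$$2\Phi\big(m_s/\sqrt{1-h^2}\big)-1\le2|m_s|.$$
The vector $y$ is a probability distribution, and the Gaussian maximal inequality bounds $\max_s|m_s|$. Therefore
$$\mathbb E[\langle c_\tau,y\rangle\mid\text{tasks}]\le2h\sqrt{2\log(2n)}.$$
The same bound is trivial when $h^2>1/2$.

If $K\le d^{k-1}/k!$, Lemma A.1 gives $\mathbb Eh^2\le(k^2+2)/(2d)$. Then $\mathbb E\langle c_\tau,y\rangle\le o(1)$, a contradiction. For large $d$, it follows that $K>d^{k-1}/k!\ge d^{k/2}$. ∎

### A.5 Proof of Theorem 3.6

Part (a) follows from Lemma 3.1 and the decomposition
$$\mathrm{Gap}=\mathbb E\langle\theta_\tau,x_\tau-Ux(\tau)\rangle+\mathbb E\langle\theta_\tau,Ux(\tau)-y\rangle .$$

For (b), let $n=|\Theta|$, $\alpha=\sqrt3(\epsilon+\delta)$ and $A_U(a)=\mathbb E\langle\theta_\tau,a(\tau)-Ua(\tau)\rangle$. We first find a pair $(U,L)$ for each fixed $a$ and $f$, and then exchange the quantifiers.

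**Claim.** *Let $a:\Theta\to\mathbb R^p$ and $f:\Theta\to\mathbb R^n$ take values in the unit balls, and let $\eta>0$. There are $U$ and $L$ with*
$$A_U(a)\le\alpha\quad\text{and}\quad\|(U-L)f\|_P^2+\|L\|^2/K\le3\delta^2+\eta .$$

**The Instance.** Take an integer $M>K$, and use the one-step MDP of A.3 with $D=p+n+M$. Let $O$ be a uniformly random orthogonal transformation of $\mathbb R^{n+M}$. On task $\tau$, the expert draws $j\in[M]$ and $\zeta\in\{\pm1\}$ uniformly and plays
$$\tfrac1{\sqrt3}\big(a(\tau),\,O(f(\tau),\zeta e_j)\big).$$
This action lies in the unit ball, and $x_\tau=\frac1{\sqrt3}(a(\tau),O(f(\tau),0))$.

The MDP does not depend on $O$. The learner's guarantee holds for each $O$, and hence on average over $O$. Write $y=(y',y'')\in\mathbb R^p\times\mathbb R^{n+M}$, take $v$ and $\mu$ as in A.3, and define
$$U(\tau,\cdot)=\mathbb E[\mu\mid\tau].$$

**Reward Condition.** We have
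$$A_U(a)=\sqrt3\,\mathbb E\langle\theta_\tau,x_\tau-\mu x\rangle\le\sqrt3\,(\mathrm{Gap}+\mathbb Ev)\le\alpha .$$

**Safety Condition.** Let $u_i=(f(\tau_i),\zeta_ie_{j_i})$ be the vector that is rotated in demonstration $i$. Let $Q$ project onto the orthogonal complement of $u_1,\dots,u_K$. Put $W=Q(\mathbb R^n\times\{0\})$, which has dimension at most $n$.

Condition on $\tau$, all $(\tau_i,\zeta_i,j_i)$, all $Ou_i$, and the learner's coins. This fixes $y$. It leaves $OW$ uniformly distributed among subspaces of its dimension in the orthogonal complement of the $Ou_i$. That complement has dimension at least $M-K$, so
$$\mathbb E\|\mathrm{Proj}_{OW}\,y''\|^2\le\frac n{M-K}.$$

For every $\mu$, the projection of $(\mu f,0)$ onto $W$ is $Q(\mu f,0)$. Projecting $y''-O(\mu f,0)/\sqrt3$ onto $OW$ therefore gives
$$\|Q(\mu f,0)\|\le\sqrt3\,\big(v+\|\mathrm{Proj}_{OW}\,y''\|\big).$$
This holds pointwise, so the dependence of $\mu$ on $O$ causes no difficulty.

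When the $j_i$ are distinct,
$$\|Q(\mu f,0)\|^2=\min_{\omega\in\mathbb R^K}\Big\{\Big\|\mu f-\sum_i\omega_if(\tau_i)\Big\|^2+\|\omega\|^2\Big\} .$$
Let $\omega$ be the minimizer in that case. Otherwise set $\omega=0$. The latter case has probability at most $K^2/M$ and objective value at most $1$. By Minkowski's inequality,
$$\mathbb E\Big\|\mu f-\sum_i\omega_if(\tau_i)\Big\|^2+\mathbb E\|\omega\|^2\le3\Big(\delta+\sqrt{\tfrac n{M-K}}\Big)^2+\frac{K^2}M.\tag{4}$$

Now define
$$L(\tau,\sigma)=\sum_i\mathbb E[\omega_i\mid\tau,\ \tau_i=\sigma].$$
Each $\tau_i$ has law $P$ and is independent of $\tau$, so $Lf(\tau)=\mathbb E[\sum_i\omega_if(\tau_i)\mid\tau]$. By Jensen's inequality, $\|(U-L)f\|_P^2$ is at most the first term on the left of (4). Cauchy–Schwarz and Jensen give
$$L(\tau,\sigma)^2\le K\sum_i\mathbb E[\omega_i^2\mid\tau,\ \tau_i=\sigma],$$
so $\|L\|^2/K\le\mathbb E\|\omega\|^2$. Taking $M$ large proves the claim.

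**Exchanging the Quantifiers.** The quantity $\|(U-L)f\|_P^2$ is a linear function $B_{U,L}(G)$ of the Gram matrix $G$ of $f$. For $G\succeq0$, it is convex in $(U,L)$. Every such $G$ is realized by vectors in $\mathbb R^n$. Consider the compact convex set
$$\mathcal Z=\{(t,a,G):\ t\in[0,1],\ G\succeq0,\ \|a(\sigma)\|\le t\text{ and }G_{\sigma\sigma}\le1-t\text{ for all }\sigma\}$$
and the payoff
$$F=A_U(a)-t\alpha+B_{U,L}(G)+(1-t)\big(\|L\|^2/K-3\delta^2\big).$$
Applying the claim to $a/t$ and $G/(1-t)$, with $0/0=0$, shows that $\inf_{U,L}F\le0$ at every point of $\mathcal Z$.

Sion's (1958) theorem permits exchanging infimum and supremum for a continuous convex-concave function on a product of convex sets, one of which is compact. Here $F$ is continuous, convex in $(U,L)$ and affine on $\mathcal Z$. Thus
$$0\ge\inf_{U,L}\max_{\mathcal Z}F=\inf_{U,L}\max\big\{\mathrm{Drift}(U)-\alpha,\ \mathrm{Err}_K(U,L)^2-3\delta^2\big\}.$$
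The infimum is attained, because the objective is continuous, $U$ ranges over a compact set, and $\mathrm{Err}_K\to\infty$ as $\|L\|\to\infty$. Hence $\delta_K(\alpha)\le\sqrt3\delta$. The final assertion follows from (a). ∎

### A.6 Proof of Corollary 3.7

By Hoeffding's inequality, each $\tau$ has $\langle\theta_\tau,\theta_\sigma\rangle>1/2$ for at most an $e^{-d/8}$ fraction of the cube. Greedy selection gives $n\ge e^{d/8}$ tasks with pairwise inner products at most $1/2$. Let $P$ be uniform on them.

Taking $a=\theta$ shows that $\mathrm{Drift}(U)\ge\frac12(1-\mathbb E\,U(\tau,\tau))$. Next take $f(\tau)=e_\tau$, put $l_\tau=L(\tau,\tau)/n$, and keep only diagonal terms:
$$\mathrm{Err}_K(U,L)^2\ge\mathbb E\Big[(U(\tau,\tau)-l_\tau)^2+\frac nKl_\tau^2\Big]\ge\frac n{n+K}\,\mathbb E\,U(\tau,\tau)^2 .$$
So $\delta_K(\epsilon)\ge(1-2\epsilon)\sqrt{n/(n+K)}$. If $K\le n$, this gives $\delta_K(0.2\sqrt3)>0.21>0.1\sqrt3$, and Theorem 3.6(b) rules out the guarantee. ∎

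### A.7 Proof of Proposition 3.8

We use the simultaneous eating procedure of Bogomolnaia and Moulin (2001). Fix the data, and let $y_\sigma$ be the output of `SMD` on task $\sigma$. Treat each $y_\sigma$ as an item with supply $P(\sigma)/\gamma$.

Task $\tau$ ranks points $z$ lexicographically by $(\langle\theta_\tau,z\rangle,z_1,\dots,z_D)$. During the time interval $[0,1]$, it consumes its highest-ranked remaining item at rate $P(\tau)$, with identical items taken in a fixed order. Total consumption is $1<1/\gamma$, so some item always remains. Let $z_\tau$ be the time average of the points that $\tau$ consumes, and set $\hat C=\mathrm{conv}\{z_\tau\}$.

At every moment, $\tau$ ranks its own point at least as high as that of any other task. Averaging preserves lexicographic order, so planning for $\tau$ over $\hat C$ returns $z_\tau$.

Convexity and the supply limits give
$$\mathbb E_\tau\,\mathrm{viol}(z_\tau)^2\le\gamma^{-1}\,\mathbb E_\sigma\,\mathrm{viol}(y_\sigma)^2 .$$
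The exhausted items have total supply at most $1$, and hence $P$-mass at most $\gamma$. If item $y_\tau$ is never exhausted, then $\langle\theta_\tau,z_\tau\rangle\ge\langle\theta_\tau,y_\tau\rangle$. Every other task loses at most $2$. Averaging over the data completes the proof. ∎

## B Comparison to Kim et al. (2023) and Lindner et al. (2024)

Use the tasks of Theorem 3.4 and the one-step MDP whose actions form the unit ball of $\mathbb R^d$. Let $x_\tau=\theta_\tau/2$, and let the constraints be all those that these experts satisfy. The safe set is a cube, the experts are optimal, and $R_E=1/2$.

**Safety on Average.** The learner $y=\theta_\tau$ ignores the constraints. It earns more than the experts, and $\mathbb E\langle w,y-x_\tau\rangle=0$ for every $w$. It therefore meets the averaged criterion of Kim et al. for every constraint. Yet $\mathrm{viol}(y)=1/2$ on every task.

**Safety by Replay.** Each $\langle\theta_\tau,\theta_{\tau_i}\rangle$ is sub-Gaussian with variance proxy $1/d$. Any learner confined to the convex hull of the demonstrations thus has
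$$\frac R{R_E}\le\mathbb E\max_i\langle\theta_\tau,\theta_{\tau_i}\rangle\le\sqrt{\frac{2\log K}d}.$$
It needs $K\ge e^{d/8}$ tasks to earn half of the experts' reward. By Theorem 3.3, `SMD` earns any fixed fraction below one, at any fixed positive violation, with polynomially many tasks.
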